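# Hierarchical Projected PCA for k-means-type Clustering: Lower Bounds and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projected principal component analysis (PCA) gives a 2-approximation for bi-clustering, and Peng suggested applying it repeatedly when more clusters are needed. In this paper we determine how much of the guarantee survives. We let the hierarchical method produce $L\ge k$ clusters from $n$ points and compare its cost with the optimal $k$-means cost. For every fixed $k\ge3$ and $L<2^{k-1}$, the worst-case ratio is $\Theta(n^{3/j})$ for an explicit integer $j=j(k,L)$. In particular, it is $\Theta(n^3)$ for $L=k$. The ratio is bounded independently of $n$ if and only if $L\ge 2^{k-1}$, and this threshold does not change if every bi-clustering problem is solved exactly. Finally, no fixed $L$ lets the projected PCA hierarchy guarantee a ratio below $k$, while its best guarantee tends to $k$ as $L$ grows.

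**Key words.** k-means clustering, Spectral clustering, Principal component analysis, Divisive clustering, Approximation, Lower bounds.

## 1 Introduction

A common way to cluster a data set is to cut it in two and then treat the parts in the same manner. Bisecting $k$-means [14], principal direction divisive partitioning [1] and the recursive normalized cut [12] all follow this scheme. Its appeal is that two clusters are much easier to find than many.

Our subject is the version proposed by Peng [10]. He cast $k$-means, kernel $k$-means and the normalized cut as one 0-1 semidefinite program (0-1 SDP). Building on [5, 11], he proved that solving this program on the first $k-1$ principal components of the centered data gives a 2-approximation. For $k=2$ the reduced problem is solved by sorting. For larger $k$ it is difficult: $k$-means is now known to be W[1]-hard in the parameter $k$ already in dimension three [6]. At the end of Section 3 of [10], Peng therefore recommends repeated bi-clustering, without claiming a guarantee for it.

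Two questions arise. Does the factor 2 extend to this method in some weaker form? If it does not, how many additional clusters make up for the loss?

Several earlier works are related. Dasgupta and Freund [3], Verma et al. [16] and McCartin-Lim et al. [8] estimated how fast cells shrink in random projection, principal direction and 2-means trees. Their estimates involve an intrinsic dimension of the data rather than the optimal $k$-means cost. Moseley and Wang [9] proved a constant ratio for bisecting $k$-means under a different, maximization objective. Simon and Teng [13] showed that optimal recursive bisection of a graph can be far from an optimal balanced partition. Cohen et al. [2] analyzed a single projection on more principal components and gave a matching example. Nestedness itself is not an obstacle, since some hierarchy is within a constant factor of the optimum for all $k$ simultaneously [7]. We are not aware of an earlier determination of the worst-case $k$-means ratio of repeated bi-clustering, or of the number of clusters it needs.

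We answer both questions, up to constant factors depending only on $k$. As the number $L$ of clusters increases, the worst-case ratio on $n$ points falls in steps. For $k=5$ it behaves as follows.

| $L$ | 5 to 8 | 9 to 11 | 12 to 15 | 16 or more |
|---|---|---|---|---|
| ratio | $\Theta(n^3)$ | $\Theta(n^{3/2})$ | $\Theta(n)$ | $\Theta(1)$ |

The reason is that one split can cut through many tight clusters at once, provided they are much lighter than the clusters it separates. A gap $\beta$ in weight produces a factor $\beta^3$ in the ratio, and $n$ points leave room for $j$ gaps of size $n^{1/j}$.

In Section 2 we describe the method, state the main theorems and study a single split. Section 3 contains the examples, and Section 4 the matching upper bounds. We end with some open questions.

## 2 The Hierarchical Method for 0-1 SDP

This section has three parts. We first put the 0-1 SDP model in geometric form. We then define the algorithm and its ratio. The last part collects three estimates for one split.

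### 2.1 0-1 SDP and Weighted k-means

Given $W\succeq0$ and a positive unit vector $s$, the model of [10] is

$$\min\ \mathrm{Tr}(W(I-Z))\quad\text{s.t.}\quad Zs=s,\ \ \mathrm{Tr}(Z)=k,\ \ Z\ge0,\ \ Z^2=Z=Z^T. \tag{1}$$

Its feasible matrices correspond to partitions into $k$ clusters. Write $W_{il}=s_is_l\,x_i^Tx_l$ and give the point $x_i$ the weight $s_i^2$. Then (1) is the weighted $k$-means problem for these points [4, 10].

Throughout, $|S|$ is the total weight of a set $S$ of points, and sums over points are weighted. Points may coincide. The centroid and the cost of $S$ are

$$c(S)=\frac1{|S|}\sum_{x\in S}x,\qquad v(S)=\sum_{x\in S}\|x-c(S)\|^2,$$

with $v(\emptyset)=0$. The cost of a partition is the sum of the costs of its clusters. We write $\Phi$ for the optimal cost with $k$ clusters.

Rescaling the weights changes no ratio, so we assume that every weight is at least 1 and that the total weight is at most $n$. Classical and kernel $k$-means on $n$ points correspond to unit weights.

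For a bipartition $(S_1,S_2)$ of $S$ we have

$$v(S)=v(S_1)+v(S_2)+\frac{|S_1||S_2|}{|S|}\|c(S_1)-c(S_2)\|^2. \tag{2}$$

Given also a unit vector $u$, put

$$\Delta=|u^T(c(S_1)-c(S_2))|,\qquad \nu=\min\{|S_1|,|S_2|\},\qquad g=\frac{|S_1||S_2|}{|S|}\Delta^2\le\nu\Delta^2 .$$

We call $g$ the *gain along $u$*. Maximizing it over bipartitions is the 2-means problem for the numbers $u^Tx$.

### 2.2 The Algorithm and Its Ratio

In a *principal split* of $S$, the vector $u$ is a leading eigenvector of the scatter matrix $\sum_{x\in S}(x-c(S))(x-c(S))^T$, and the bipartition maximizes the gain along $u$. This is Algorithm 2 of [10] for two clusters. In an *exact split*, the gain is maximized over $u$ as well, so the bipartition is an optimal 2-means solution.

**Hierarchical Projected PCA**

**Step 1:** Start with the whole data set as one cluster.

**Step 2:** Choose a cluster of positive cost and replace it by the two sides of a principal split.

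**Step 3:** Repeat Step 2 until there are $L$ clusters or the cost is zero.

Once ties within splits have been resolved, all clusters that can occur form a binary tree, and the choices in Step 2 select a subtree. Let $\rho(k,L,n)$ be the supremum of the final cost divided by $\Phi$, when the choices in Step 2 are made in the best possible way. The supremum is over all data sets with $\Phi>0$ and total weight at most $n$, in any dimension, and over all resolutions of ties.

Let $P_j(k)$ be the largest product of $j$ positive integers with sum $k+j-1$. It is attained when the factors differ by at most one, and

$$k=P_1(k)<P_2(k)<\dots<P_{k-1}(k)=2^{k-1}.$$

**Theorem 2.1.** *Let $L\ge k\ge2$.*

*(a) If $P_j(k)\le L<P_{j+1}(k)$ with $1\le j\le k-2$, then $\rho(k,L,n)=\Theta(n^{3/j})$ as $n\to\infty$, with constants depending only on $k$.*

*(b) If $L\ge2^{k-1}$, then $\rho(k,L,n)\le k^{O(k)}$ for all $n$.*

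*(c) The quantity $\sup_n\rho(k,L,n)$ is at least $k$ for every $L$, and it tends to $k$ as $L\to\infty$.*

*The lower bounds hold with unit weights in dimension at most $k$. The upper bounds in (a) and (b) hold when Step 2 always chooses a cluster of largest cost.*

**Theorem 2.2.** *Let $L\ge k\ge2$. If principal splits are replaced by exact splits, the worst-case ratio is again bounded independently of $n$ if and only if $L\ge2^{k-1}$.*

Merging clusters never lowers the cost. Hence the lower bounds also apply to methods that first produce $L$ clusters in this way and then merge them into $k$.

### 2.3 Properties of a Single Split

The following lemmas hold for both principal and exact splits of a set $S$ with $v(S)>0$. Fix an optimal partition $A_1,\dots,A_k$ of the whole data set and put $\Phi(S)=\sum_iv(S\cap A_i)$. By (2), the numbers $\Phi(S)$ for disjoint sets $S$ add up to at most $\Phi$.

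The first estimate is in the spirit of [3, 16]. For $k=2$ it recovers the 2-approximation of [10, 11].

**Lemma 2.3.** *We have $g\ge\dfrac{v(S)-k\Phi(S)}{k(k-1)}$. In particular, $v(S)\ge k^2\Phi$ implies $v(S)\le k^2g$.*

*Proof.* It suffices to treat a principal split with $v(S)>k\Phi(S)$. The scatter matrix is the sum of a positive semidefinite matrix of trace $\Phi(S)$ and the matrix

$$H=\sum_T|T|\,(c(T)-c(S))(c(T)-c(S))^T,$$

where $T$ runs over the nonempty sets $S\cap A_i$. Since $H$ has rank at most $k-1$, the leading eigenvalue $\lambda$ of the scatter matrix is at least $(v(S)-\Phi(S))/(k-1)$. Therefore

$$u^THu\ge\lambda-\Phi(S)\ge\frac{v(S)-k\Phi(S)}{k-1}.$$

Some $T$ contributes at least a $1/k$ fraction of $u^THu$. The gain of $(T,S\setminus T)$ along $u$ is $|S|/(|S|-|T|)$ times that contribution. □

The next lemma uses the exchange formula behind Hartigan's method (see [15]), applied to a group of points. By the *midpoint* we mean the average of $u^Tc(S_1)$ and $u^Tc(S_2)$.

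**Lemma 2.4.** *For every nonempty $T\subseteq S_a$, $a\in\{1,2\}$, the number $u^Tc(T)$ lies on the same side of the midpoint as $u^Tc(S_a)$. Its distance from the midpoint is at least $\frac{\Delta}{12}\min\{1,|T|/\nu\}$. In particular, the split cuts at the midpoint and never separates coincident points.*

*Proof.* Let $a=1$. The case $T=S_1$ is clear, so let $p=|T|<|S_1|$. Choose coordinates on the line so that the projected centroids of $S_1,S_2,T$ are $\Delta/2$, $-\Delta/2$ and $y\Delta/2$. Moving $T$ to $S_2$ cannot lower the projected cost, so (2) gives

$$\frac{p|S_2|}{|S_2|+p}(1+y)^2\ge\frac{p|S_1|}{|S_1|-p}(1-y)^2.$$

Hence $(1+y)^2\ge(1+p/\nu)(1-y)^2$, that is, $4y\ge(p/\nu)(1-y)^2$. If $y<1/6$, this yields $y\ge p/(6\nu)$. □

To measure the influence of a point on a cluster, we use

$$d_S(x)=\frac1{|S|}\sum_{y\in S}\|x-y\|^2=\|x-c(S)\|^2+\frac{v(S)}{|S|}.$$

Note that $\sum_{x\in S}d_S(x)=2v(S)$.

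**Lemma 2.5.** *Suppose that $v(S)\le k^2g$.*

*(i) Every $x\in S_a$ satisfies $d_S(x)\ge\dfrac{v(S)}{16k^2|S_a|}$ and $d_{S_a}(x)\le34k^2d_S(x)$.*

*(ii) Let $B\ge1$, let $A\subseteq S$ satisfy $|A|\ge\nu/B$, and let $F$ be the lighter of $A\cap S_1$ and $A\cap S_2$. Then $\sum_{x\in F}d_S(x)\le5000k^2B^3v(A)$.*

*Proof.* (i) If $|S_a|\ge|S|/4$, then $d_S(x)\ge v(S)/(4|S_a|)$. Otherwise $u^Tc(S)$ lies at distance at least $\Delta/4$ from the midpoint, on the side opposite to $u^Tx$. In that case $d_S(x)\ge\Delta^2/16\ge g/(16|S_a|)$. This proves the first inequality. The second follows from it, because

$$d_{S_a}(x)\le2\|x-c(S)\|^2+2v(S)/|S_a|.$$

(ii) We may assume $F\ne\emptyset$. The set $A\setminus F$ has weight at least $|A|/2\ge\nu/(2B)$. By (2) and Lemma 2.4,

$$v(A)\ge\frac{|F|}2\Big(\frac{\Delta}{24B}\Big)^2 .$$

Now average the inequality $d_S(x)\le2\|x-y\|^2+2d_S(y)$ over $y\in A$ and sum over $x\in F$. Using $v(S)\le k^2\nu\Delta^2\le k^2B|A|\Delta^2$, we obtain

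$$\sum_{x\in F}d_S(x)\le4v(A)+4\frac{|F|}{|A|}v(S)\le4v(A)+4k^2B|F|\Delta^2\le(4+4608k^2B^3)\,v(A).\qquad\square$$

## 3 Lower Bounds for the Hierarchical Method

In this section we give three families of examples with unit weights. They prove the lower bounds in Theorem 2.1(a), Theorem 2.2 and Theorem 2.1(c), in that order.

### 3.1 Data Sets That Force Many Splits

**Theorem 3.1.** *Let $1\le j\le k-2$. For all large $n$ there is a set of at most $n$ points in $\mathbb R^{k-1}$ with $\Phi>0$ on which every run of Hierarchical Projected PCA with $L<P_{j+1}(k)$ has cost $\Omega(n^{3/j})\,\Phi$. The constant depends only on $k$.*

*Proof.* We first describe the tree that we intend to force, then place the points, and finally verify the splits.

We use a small number $\theta>0$ depending only on $k$, a large integer $\beta$, and

$$\delta=\theta^{-k-1}/\beta .$$

We take $\beta$ so large that $\delta\le1/2$. Note that $1/\beta\le\theta\delta$. Constants in $O(\cdot)$ depend on $k$, but not on $\theta$ or $\beta$.

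*The intended tree.* Choose integers $q_0,\dots,q_j\ge2$ with $\sum_i(q_i-1)=k-1$ and product $P_{j+1}(k)$. Cut $\{1,\dots,k-1\}$ into consecutive intervals $I_0,\dots,I_j$, called tiers, of sizes $q_i-1$. For $t\in I_i$ put $n_t=\beta^{j-i}$. A *word of length $i$* is a sequence $w=(w_0,\dots,w_{i-1})$ with $w_p\in I_p\cup\{\infty\}$.

The data set consists of $k$ groups $X_0,\dots,X_{k-1}$, each made of blocks of coincident points. The group $X_0$ is one block of $\beta^j$ points. For $t\in I_i$, the group $X_t$ has one block $(t,w)$ of $n_t$ points for each word $w$ of length $i$.

For such $t$ and $w$, the *cell* $S(t,w)$ consists of the following blocks:

- the *anchor*, which is $X_0$ if $w$ has no finite letter, and otherwise is $(w_p,(w_0,\dots,w_{p-1}))$, where $w_p$ is the last finite letter;
- the blocks $(l,w)$ with $l\in I_i$ and $l\ge t$;
- the *light* blocks $(l,w')$, where $l$ is in a later tier, $w'$ extends $w$, and $w'_i\ge t$.

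The light blocks have total weight $O(n_t/\beta)$. The anchor has weight $n_t$ if $i=0$, and at least $\beta n_t$ if $i>0$. The cell $S(1,\emptyset)$ is the whole data set.

The *intended split* of $S(t,w)$ separates the block $(t,w)$, together with the light blocks having $w'_i=t$, from the rest. For $i<j$, the first side is $S(\min I_{i+1},wt)$. The second side is $S(t+1,w)$ if $t+1\in I_i$, and otherwise, for $i<j$, it is $S(\min I_{i+1},w\infty)$. In the remaining cases the side is a single block. The cells are therefore the internal nodes of a binary tree, and their number is

$$\sum_{i=0}^j(q_i-1)\,q_0\cdots q_{i-1}=P_{j+1}(k)-1. \tag{3}$$

*The points.* For $l\ge t$, let $N_{tl}=O(n_l)$ be the number of points of $X_l$ in $S(t,w)$. It does not depend on $w$. Put $\gamma_t=1/(q_0-t+1)$ for $t\in I_0$, and $\gamma_t=0$ otherwise.

We define numbers $z_{lr}$ for $1\le l,r\le k-1$. Let $z_{rr}=1$. For $l>r$, let $z_{lr}=0$ if $l$ and $r$ are in the same tier, and $z_{lr}=1/2$ if they are not. For $t=r-1,\dots,1$ in turn, determine $z_{tr}$ from

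$$\sum_{l\ge t}N_{tl}(z_{lt}-\gamma_t)\,z_{lr}=0. \tag{4}$$

The coefficient of $z_{tr}$ in (4) is $n_t(1-\gamma_t)\ge n_t/2$. Induction therefore gives $n_l|z_{lr}|=O(n_r)$ for all $l$ and $r$.

For $r\in I_p$, define a function $\xi_r$ on the data. It is zero on $X_0$, and on the block $(l,w)$ it is

$$\xi_r=\begin{cases}z_{lr}&\text{if } l\in I_0\cup\dots\cup I_p,\\ \frac12+\delta&\text{if $l$ is in a later tier and } w_p=r,\\ \frac12-\delta&\text{if $l$ is in a later tier and } w_p\ne r.\end{cases}$$

The $r$-th coordinate of a data point is $\sqrt{\theta^r/n_r}\;\xi_r$. We have

$$|\xi_r|=O(1),\qquad\sum_x|\xi_r(x)|=O(n_r), \tag{5}$$

where the sum is over the whole data set. The function $\xi_r$ differs from the group values $z_{lr}$ on only $O(n_r/\beta)$ points, and there by $\delta$. Using the groups as clusters, we get

$$\Phi=O(\delta^2/\beta)=O(\theta^{-2k-2}\beta^{-3}). \tag{6}$$

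*The scatter matrix of a cell.* Fix $S=S(t,w)$. Let $\bar\xi_l$ be the mean of $\xi_l$ on $S$, and put

$$G_{rl}=\frac1{n_r}\sum_{x\in S}(\xi_r(x)-b)(\xi_l(x)-\bar\xi_l).$$

This does not depend on the constant $b$. Taking $b=0$ and using (5), we see that $G_{rl}=O(1)$. We claim that, for large $\beta$,

$$G_{tt}\ge\tfrac13,\qquad G_{rl}=O(1/\beta)\ \text{ for } r<t \text{ and all } l,\qquad G_{rt}=O(\delta)\ \text{ for } r>t. \tag{7}$$

If $r$ is in the tier of $t$, then $\xi_r=O(1/\beta)$ on the anchor. The first claim now follows from (2), since $\xi_t=1$ on $(t,w)$ and both blocks have weight at least $n_t$.

For the second claim, let $b$ be the value of $\xi_r$ on the anchor. It suffices to show that $\sum_S|\xi_r-b|=O(n_r/\beta)$. If $r$ is in an earlier tier than $t$, the weight of $S$ outside the anchor is $O(n_t)=O(n_r/\beta)$. If $r$ is in the same tier, then $b=O(1/\beta)$, the function $\xi_r$ vanishes on the blocks $(l,w)$ of $S$, and the light blocks have weight $O(n_r/\beta)$. Both cases give the required bound.

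For the third claim, note that $\bar\xi_t=\gamma_t+O(1/\beta)$. For $t\in I_0$ this holds because $S$ has $q_0-t+1$ non-light blocks of equal weight. For later tiers it follows from (5) and $|S|\ge\beta n_t$. In the sum $\sum_S\xi_r(\xi_t-\bar\xi_t)$, replace the second factor by $z_{lt}-\gamma_t$ on $X_l$ for $l\ge t$, and by $-\gamma_t$ on the anchor. By (5), the error is $O(\delta n_r)$. The anchor now contributes zero, because either $\gamma_t=0$ or the anchor is $X_0$. Replacing $\xi_r$ by $z_{lr}$ on the other blocks causes another error of $O(\delta n_r)$. What remains is zero by (4). This proves (7).

*The principal direction.* Let $(\lambda,u)$ be a leading eigenpair of the scatter matrix of $S$. Its $t$-th diagonal entry is $\theta^tG_{tt}$, so

$$v(S)\ge\lambda\ge\theta^t/3. \tag{8}$$

Put $f_r=\sqrt{\theta^r/n_r}\;u_r$. Then $u^Tx=\sum_rf_r\xi_r(x)$, and the eigenvalue equation reads

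$$\lambda f_r=\theta^r\sum_lG_{rl}f_l .$$

Let $f^*=\max_{r\ne t}|f_r|$. From (7) and (8) we obtain

$$|f_r|\le O(\theta)(\delta|f_t|+f^*)\quad(r>t),\qquad |f_r|\le O(\theta^{-k}/\beta)(|f_t|+f^*)\quad(r<t).$$

Since $\theta^{-k}/\beta=\theta\delta$, it follows for small $\theta$ that $f^*=O(\theta\delta)|f_t|$. Thus every leading eigenvector has $f_t\neq0$, and so $\lambda$ is simple.

*The split.* After scaling and shifting, the projection $u^Tx$ is exactly $0$ on the anchor. Up to errors $O(\theta\delta)$, it is $1$ on $(t,w)$, it is $0$ on the other non-light blocks, and it is $\frac12\pm\delta$ on the light blocks. The plus sign occurs precisely on the light blocks intended to accompany $(t,w)$.

The intended split has projected cost $O(n_t(\delta^2+1/\beta))$. A principal split keeps blocks intact by Lemma 2.4, and putting $(t,w)$ with another non-light block costs at least $n_t/4$. For large $\beta$, a principal split must therefore separate $(t,w)$ from all other non-light blocks. Its projected centroids are then $O(\theta\delta)$ and $1+O(\theta\delta)$, so its midpoint is $\frac12+O(\theta\delta)$. For small $\theta$, Lemma 2.4 sends every light block to the intended side. Hence the intended split is the only principal split.

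*The ratio.* By (3), a run with $L<P_{j+1}(k)$ cannot split every cell. Some cell is therefore one of its final clusters, and by (8) the cost is at least $\theta^k/3$. The tree has more than $k$ leaves and never separates coincident points, so $\Phi>0$. By (6), the ratio is at least $\beta^3$ times a positive constant depending only on $k$. The data set has $O(\beta^j)$ points, so we may take $\beta$ of order $n^{1/j}$. □

The example also applies to the two kernel models of [10]. In both, a cluster is split by restricting the matrix $W$ and the vector $s$ of (1) to it.

**Corollary 3.2.** *The conclusion of Theorem 3.1 holds for the kernel $k$-means and normalized cut forms of (1) with the kernel $\kappa_{il}=\exp(-\|x_i-x_l\|^2/\sigma)$, provided $\sigma$ is large enough in terms of the data set.*

*Proof.* The squared distances between the weighted points of Section 2.1 are proportional to $2-2\kappa_{il}$ in the first model. In the second they are proportional to

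$$(1/D_i-1/D_l)^2+(2-2\kappa_{il})/(D_iD_l),$$

and the weights are proportional to the degrees $D_i=\sum_l\kappa_{il}$. Each $D_i$ equals the number of points up to $O(1/\sigma)$. After rescaling, the weights and distances therefore converge to those of Theorem 3.1 as $\sigma\to\infty$. In every cell the leading eigenvalue is simple and the best bipartition is unique. Hence the splits persist for large $\sigma$, and the rescaled costs converge. □

### 3.2 Exact Bi-clustering

One might hope to lower the threshold $2^{k-1}$ by using a better bi-clustering algorithm. The next example shows that even an exact one does not do so.

**Theorem 3.3.** *Let $k\ge3$ and $L<2^{k-1}$. With exact splits, the worst-case ratio is unbounded on data sets in $\mathbb R^k$.*

*Proof.* Use the blocks, cells and intended splits of Theorem 3.1 with $j=k-2$ and $I_i=\{i+1\}$. There are $2^{k-1}-1$ cells. We change the block sizes to $n_{k-1}=1$ and $n_t=\beta n_{t+1}^2$, and we give $X_0$ the size $n_1$. For $1\le r\le k-2$ let

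$$\delta_r=Dn_{r+1}/n_r=D/(\beta n_{r+1}),$$

where $D$ is a large constant depending on $k$, and $\beta$ is much larger than $D$.

Let $e_0,\dots,e_{k-1}$ be orthonormal. Place $X_0$ at $e_0$ and the block $(l,w)$ at $e_l+\sum_{1\le r<l}\pm\delta_re_r$, with the plus sign exactly when $w_{r-1}=r$. Using the groups as clusters gives $\Phi=O(\sum_rn_{r+1}\delta_r^2)=O(D^2/\beta^2)$.

In the cell $S(t,w)$, let $p$ and $p'$ be the positions of the anchor and of $(t,w)$. Since $\|p-p'\|\ge1$, the cell costs at least $1/2$. If $t=k-1$, it has only these two blocks, and its exact split is the intended one.

Let $t<k-1$. The intended split costs $O(n_{t+1})$, whereas joining the anchor and $(t,w)$ costs at least $n_t/2$. An exact split keeps blocks intact, so it separates these two. Its centroids then lie within $O(n_{t+1}/n_t)=O(\delta_t/D)$ of $p$ and $p'$. Since $\delta_r\le\delta_t/\beta$ for $r<t$, every light point $x$ satisfies

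$$\|x-p\|^2-\|x-p'\|^2=\pm2\delta_t+O(\delta_t/\beta),$$

where the sign is that of its $t$-th coordinate. Replacing $p$ and $p'$ by the centroids changes this by $O(\delta_t/D)$. Every point belongs to its nearer centroid, so the split is the intended one.

With $L<2^{k-1}$, some cell is a final cluster. As before $\Phi>0$, and the ratio is $\Omega(\beta^2/D^2)$, which is unbounded. □

### 3.3 The Factor k

Our last example follows the idea of Cohen et al. [2] of hiding a few isolated points behind a cloud that has larger variance but is hard to cluster. Here the cloud lies on a line and occupies many scales, so that it absorbs any fixed number of splits.

**Theorem 3.4.** *For all $L\ge k\ge2$ we have $\sup_n\rho(k,L,n)\ge k$.*

*Proof.* Fix $\eta>0$. Choose $J\ge L$ and $a_1>\dots>a_J>0$ with $\sum_{i\ge L}a_i^2>1$ and $\sum_ia_i^2\le1+\eta$. Nearly equal values will do if $J$ is large. For a large integer $M$, take the following points of $\mathbb R^k$:

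- for $i=1,\dots,J$, a group of $M^{2i}$ points at $a_iM^{-i}e_1$;
- $M^{2J+2}$ points at the origin;
- the single points $e_2,\dots,e_k$.

Isolating the single points shows that $\Phi\le1+\eta$, and clearly $\Phi>0$.

Let $Y_t$ be the data set without the groups $1,\dots,t-1$, where $t\le L$. As $M\to\infty$, its scatter matrix tends to $\mathrm{diag}(\sum_{i\ge t}a_i^2,1,\dots,1)$. The off-diagonal entries of the first row are $O(M^{-J-2})$. Hence the leading eigenvector is $e_1+O(M^{-J-2})$, and the single points project much closer to the origin than any group does.

Consider a threshold split of $Y_t$ and its side that does not contain the origin. If this side contains the groups $t,\dots,i$ and no other group, the gain tends to $a_i^2$. If it contains only single points, the gain tends to $0$. So for $t<L$ and large $M$, the principal split removes exactly group $t$, which has cost zero. Every run therefore ends with the cluster $Y_L$, whose cost exceeds $k$ for large $M$. The ratio is at least $k/(1+\eta)$. □

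For $k=2$ this shows that the factor 2 in [10, Theorem 3.4] is tight, and remains so after any fixed number of further splits.

## 4 Approximation Guarantees for the Hierarchical Method

We now show that the examples cannot be improved. The first subsection bounds the size of certain labelled trees. The second shows that the clusters of large cost form such a tree.

### 4.1 A Counting Lemma

Consider a finite rooted tree in which every internal node has two children. At each node, each of $k$ *labels* has a *level* in $\{0,1,\dots,j\}$. A label is *live* at a node if its level there is positive, and *dead* otherwise.

**Lemma 4.1.** *Suppose that*

*(i) every node has a live label, and levels do not increase from a node to its children;*

*(ii) if a label is live at both children of a node, then its level at that node is smaller than the largest level at each child.*

*Then the tree has at most $P_j(k)$ leaves.*

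*Proof.* We use induction on $j$. For $j=1$, no label is live at both children of a node, so there are at most $k$ leaves.

Let $j>1$, and call a node *high* if some label has level $j$ there. Ancestors of high nodes are high. If there is no high node, the induction hypothesis applies directly. Otherwise let $S_1,\dots,S_h$ be the high nodes without a high child, and choose a label $r_t$ of level $j$ at $S_t$. By (ii), a label of level $j$ is live at no more than one child. Hence $r_t$ is dead at every node other than $S_t$, its ancestors and its descendants. In particular, the labels $r_t$ are distinct.

For each $t$ we form a tree $\mathcal T_t$. Follow the path from the root to $S_t$. Whenever a node on this path has two high children, discard the child off the path together with its subtree, and replace the node by its remaining child. Every leaf of the original tree is a leaf of some $\mathcal T_t$: choose $S_t$ at or below the last high node on the way to that leaf.

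In $\mathcal T_t$, delete the labels $r_s$ with $s\ne t$, and lower level $j$ to $j-1$. On the path, the largest level is now $j-1$, attained by $r_t$. Off the path, the deleted labels were already dead, so the largest level is unchanged. Thus (i) holds. Every internal node of $\mathcal T_t$ has a child that is not high. A label live at both children therefore had level at most $j-2$, and (ii) holds as well.

By induction, the original tree has at most $h\,P_{j-1}(k-h+1)\le P_j(k)$ leaves. □

### 4.2 The Number of Expensive Clusters

For $\beta\ge1$ put

$$B=2k\beta,\qquad\Gamma=34k^2,\qquad\tau=5000k^2B^3\Phi.$$

Call a node $S$ of the tree of clusters *expensive* if $v(S)>2\Gamma^k\tau$. This threshold is $k^{O(k)}\beta^3\Phi$. Ancestors of expensive nodes are expensive. By Lemma 2.3, Lemma 2.5 applies to every expensive node.

**Theorem 4.2.** *For principal or exact splits, every expensive node has depth at most $k-2$, where the root has depth $0$. If moreover $\beta^j>n$, there are at most $P_j(k)-1$ expensive nodes.*

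*Proof.* We may assume that the root is expensive. Let $\mathcal T$ consist of the expensive nodes and their children. The labels are the indices of the optimal clusters $A_1,\dots,A_k$, and the *weight* of label $i$ at $S$ is $|S\cap A_i|$.

We declare labels dead from the root downwards. A label of weight zero is dead, and a dead label stays dead. At an expensive node $S$ with children $S_1,S_2$, call a live label *heavy* if its weight is at least $\nu/B$. A heavy label becomes dead at the child where its weight is smaller, with ties broken arbitrarily. All other labels are live. A point is dead at a node if its label is.

For an expensive node $S$, let $E(S)$ be the sum of $d_S(x)$ over the points that are dead at the child containing them. By Lemma 2.5(ii), the points that die at this split contribute at most $\tau$. By Lemma 2.5(i), the points already dead at $S$ contribute at most $\Gamma$ times the value of $E$ at the parent of $S$. It follows that $E(S)\le2\Gamma^h\tau$ at depth $h$.

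Now let $S$ be expensive and of depth at most $k-1$. Then $E(S)<v(S)/\Gamma$. By the first inequality in Lemma 2.5(i), the dead points of the child $S_a$ have weight at most

$$16k^2|S_a|\,E(S)/v(S)<|S_a|/2 .$$

Consequently,

$$\text{each child of $S$ has a live label of weight at least }\nu/(2k). \tag{9}$$

Such a label is heavy at $S$, so it is dead at the other child. Thus $S$ has at least two live labels, and each child has fewer live labels than $S$. An expensive node of depth $k-1$ would then have at most one live label, which is a contradiction. This proves the first assertion.

Suppose that $\beta^j>n$. Give a live label of weight $\mu$ the level $1+\lfloor\log_\beta\mu\rfloor\in\{1,\dots,j\}$, and give a dead label the level $0$. Condition (i) of Lemma 4.1 holds by (9). A label live at both children of $S$ is not heavy, so its weight $\mu$ at $S$ satisfies $\beta\mu<\nu/(2k)$. Together with (9), this gives condition (ii). Hence $\mathcal T$ has at most $P_j(k)$ leaves and at most $P_j(k)-1$ internal nodes. □

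We can now finish the proofs of the main results.

*Proof of Theorems 2.1 and 2.2.* The lower bounds are Theorems 3.1, 3.3 and 3.4.

For the upper bounds, take $\beta=2n^{1/j}$ in case (a) and $\beta=1$ in case (b). By Theorem 4.2, there are at most $\min\{L,2^{k-1}\}-1$ expensive nodes. If Step 2 always chooses a cluster of largest cost, these nodes are split before any other. At that moment there are at most $2^{k-1}$ clusters, none of them expensive. Their total cost is at most

$$2^k\Gamma^k\tau=k^{O(k)}\beta^3\Phi,$$

and further splits do not increase it. This proves (a) and (b). The argument also covers exact splits, which completes the proof of Theorem 2.2.

For (c), split all clusters of positive cost in rounds, and let $V_h$ be the total cost after $h$ rounds. Theorem 4.2 with $\beta=1$ gives $V_{k-1}\le k^{O(k)}\Phi$. Summing Lemma 2.3 over the current clusters, with gain zero for those of cost zero, we obtain

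$$V_{h+1}-k\Phi\le\Big(1-\frac1{k(k-1)}\Big)(V_h-k\Phi).$$

So for $0<\varepsilon<1$ there is an $h=O(k^3\log k+k^2\log(1/\varepsilon))$, independent of the data, with $V_h\le(k+\varepsilon)\Phi$. Hence $\rho(k,L,n)\le k+\varepsilon$ for all $n$ and all $L\ge2^h$. □

## 5 Conclusions

We have determined, for each fixed $k$ and $L$, the order of the worst-case ratio of Hierarchical Projected PCA. The guarantee for bi-clustering in [10] is the first case of two different statements. The number of clusters needed for a bounded ratio grows from $2$ to $2^{k-1}$. The best ratio that can be approached with a number of clusters independent of $n$ grows from $2$ to $k$. With only $k$ clusters, the ratio is of order $n^3$ as soon as $k\ge3$.

Several questions remain. First, at $L=2^{k-1}$ our bounds on the worst-case ratio are $k$ and $k^{O(k)}$, and the true dependence on $k$ is unknown. Secondly, for exact splits we have located the threshold but not the growth in $n$ below it. Finally, the dimension of our examples grows with $k$, and it would be interesting to know how many clusters are needed in a fixed dimension.
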